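\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\h}{\mathsf h}
\newcommand{\Ces}{\mathsf C}
\newcommand{\Past}{\mathsf P}
\newcommand{\Sc}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\af}{\alpha^{\mathrm{fwd}}}
\newcommand{\ab}{\alpha^{\mathrm{fb}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\Norm}{Norm}

\title{Selective Retrieval in Sessa:\\ Optimal Depth and Sharp Memory Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

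\begin{document}
\maketitle

\begin{abstract}
Sessa is a sequence mixer whose recurrence is routed by attention. Horbatko proved that it can retrieve a selected token with influence at least of order $\ell^{\nu}$ at all lags $\ell\le H$. That construction has $2k+11$ blocks with $k>\nu+1$, uses sharply focused attention, and has weights that grow with $H$. We show that two blocks suffice for every real $\nu$, with two-sided bounds and with every attention row exactly uniform. We then determine the depth required when the weights are bounded by a sufficiently large $W$. It is at most $2$ for $-1<\nu<0$, it is $(\log^*H-\log^*W)_++O(1)$ for $\nu=0$, and at fixed key width it has order $1+(\log(\log H/\log W))_+$ for $\nu>0$. The upper bounds use uniform attention, while the lower bounds make no assumption on routing. We also find the sharp memory exponent of the feedback solve. For gains at most $\gamma<1$ and attention weights at most $c/t$, it is the root of $\gamma c^{\beta}=1-\beta$. The condition $\gamma c<1$ is not needed, and the same exponent bounds the end-to-end Jacobian at every fixed depth, up to logarithms.
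\end{abstract}

\section{Introduction}

A long-context model must keep a distant token influential while ignoring the tokens around it. Softmax attention \citep{vaswani2017} has difficulty doing so when its parameters are bounded. Its weights spread over the prefix, and the influence of one token falls roughly like the inverse of the context length \citep{hahn2020,liu2023}. Selective recurrences \citep{gu2023} forget exponentially unless their transitions stay close to the identity.

Feeding attention back into itself gives a third kind of behavior, because a token then reaches the output along many paths. \citet{horbatko2026} introduced the Sessa mixer on this principle and proved that diffuse feedback has a power-law memory tail. The main memory theorem of that paper says that deep Sessa networks can select a source token and give it a decaying, frozen, or increasing influence profile $\ell^\nu$ up to any finite lag $H$.

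This theorem leaves the cost of retrieval open. The depth of its construction grows with $\nu$. Several blocks use almost one-hot attention, although the Transformers in the accompanying comparison are required to be diffuse. The weights also depend on $H$ and are not bounded. We show that the growing depth and the sharp attention can both be removed. Dependence on $H$ can be removed exactly when $\nu<0$, and for $\nu\ge0$ we determine how depth trades against weight size.

Attention summed over paths by a resolvent appeared earlier for graphs \citep{wang2021} and for causal entity tracking \citep{fagnou2024}. The influence kernels of uniform causal attention, which are powers of the Ces\`aro matrix, are computed by \citet{chowdhury2026}; see also \citet{herasimchyk2026}. \citet{castin2024} estimate Lipschitz constants of attention without feedback. Our tail exponent solves a characteristic equation of the kind familiar from divide-and-conquer recurrences \citep{roura2001}, and the extremal routing is a scaled attachment rule in the sense of \citet{devroye2012}. Our bound on hop counts uses a harmonic potential, as in \citet{karp1988}. From \citet{horbatko2026} we take the positional code written by feedback, the GELU window and exact read, the product formula for uniform feedback, and the scaffold for LayerNorm. We know of no earlier strengthening of that paper's memory theorems.

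The results are as follows.
\begin{itemize}
\item \textbf{Selective retrieval.} Two blocks of width $5$ with uniform attention realize every real exponent, with two-sided bounds. Three blocks suffice with LayerNorm (Theorem~\ref{thm:two}).
\item \textbf{Depth and weights.} With bounded weights, the depth needed for decaying, frozen, and increasing profiles is respectively $O(1)$, $\log^*H+O(1)$, and $\Theta(\log\log H)$. We obtain the whole trade-off between depth and weight size (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{Memory.} We find the sharp tail exponent under diffuse feedback and show that stacking blocks does not lower it (Theorems~\ref{thm:tail} and~\ref{thm:deep}).
\end{itemize}

\section{Background}

Positions are $t=0,1,\dots$, and $\mathcal X_R$ is the set of sequences in $\R^D$ with $\sup_t\|x_t\|_2\le R$. We fix $R\ge1$, an integer $\tau_{\max}\ge0$, and $\varepsilon\in(0,1)$. We write $\h_t=\sum_{i=1}^t1/i$, so that $\log(t+1)\le\h_t\le1+\log(t+1)$. The iterated logarithm $\log^*y$ is the least number of applications of $\log$ that bring $y$ to at most $1$.

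\subsection{Transport scores}

For a causal network $G$ and unit probes $e,e'\in\R^D$, put
\[
J_{t,\tau}(x)=\frac{\partial G(x)_t}{\partial x_\tau},
\qquad
\Sc_{t,\tau}(x)=\langle e',J_{t,\tau}(x)e\rangle .
\]

\begin{definition}[Two-sided retrieval]\label{def:ret}
Let $H\in\{1,2,\dots,\infty\}$ and $0<c_-\le c_+$. A network \emph{retrieves the source $\tau_*$ with exponent $\nu$ up to lag $H$} if there are unit probes such that, for all $x\in\mathcal X_R$, all integers $1\le\ell\le H$, and $t=\tau_*+\ell$,
\[
c_-(1+\ell)^\nu\le \Sc_{t,\tau_*}(x)\le c_+(1+\ell)^\nu,
\qquad
\sum_{\tau<t,\ \tau\ne\tau_*}|\Sc_{t,\tau}(x)|\le\varepsilon\,\Sc_{t,\tau_*}(x).
\]
\end{definition}

\subsection{The earlier retrieval theorem}

Definition~5 of \citet{horbatko2026} concerns the margin, which is the source score minus the competitor sum above. It requires the margin to be at least a constant times $(1+\ell)^\nu$, and to be bounded above at $\ell=1$. The constants must be independent of $H$ and of $\tau_*\le\tau_{\max}$, and the target probe may vary with $t$. A family satisfying Definition~\ref{def:ret} with common constants $c_\pm$ meets these requirements.

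Theorem~12 of that paper realizes $\nu=k(1-\beta)-1$ for $k\ge1$ and $0<\beta<1$, that is, every $\nu>-1$. The table compares the network built in its proof with ours.

\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{horbatko2026} & Theorem~\ref{thm:two}\\
\midrule
Number of blocks & $2k+11$, with $k>\nu+1$ & $2$\\
Width & $D\ge7$ & $D\ge5$\\
Attention & almost one-hot in several blocks & uniform in every block\\
Profile bound & from below & two-sided\\
LayerNorm & not covered & one more block\\
\bottomrule
\end{tabular}
\end{center}

\section{Model Architecture}

\subsection{Sessa block}

We use the architecture of \citet{horbatko2026} unchanged. Let $\sigma(y)=y\Phi(y)$ be the exact GELU. From an input $z$, a block computes
\[
(a_t,g_t)=\Norm(z_t)W^{\mathrm{in}}+b^{\mathrm{in}}\in\R^D\times\R^D,
\qquad \bar a_t=\sigma(a_t),
\qquad \gamma_t=\tanh(\langle\bar a_t,w^\gamma\rangle+b^\gamma).
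\]
The value $v_t\in\R^D$ and two query--key pairs in $\R^{d_k}$ are linear functions of $\bar a_t$. Each pair defines logits $d_k^{-1/2}\langle q_t,k_j\rangle$. Row $t$ of $\af$ is their softmax over $j\le t$ for the first pair, after the orthogonal RoPE rotations. Row $t$ of $\ab$ is their softmax over $j<t$ for the second pair, without rotations, and row $0$ is zero. The output $z^+$ is given by
\[
B=\diag(\gamma_t)\,\ab,\qquad K=(I-B)^{-1},\qquad s=K\af v,\qquad
z_t^+=z_t+(s_t\odot g_t)W^{\mathrm{out}}+b^{\mathrm{out}} .
\]
A network of depth $N$ is a composition of $N$ blocks. It has \emph{weights at most $W$} if all parameter matrices have operator norm at most $W$ and all other parameters have Euclidean norm at most $W$. We always take $W\ge3$.

As in the earlier theorem, $\Norm$ is the identity unless LayerNorm is mentioned. LayerNorm means $\LN(z)=\Pi z/(\|\Pi z\|^2/D+\varepsilon_{\ln})^{1/2}$, where $\Pi$ is the orthogonal projection onto $\one^\perp$ and $\varepsilon_{\ln}>0$.

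\subsection{Uniform blocks}

A block is \emph{uniform} if its query and key matrices vanish, and a network is uniform if all its blocks are. The two attention matrices are then
\[
(\Ces v)_t=\frac1{t+1}\sum_{j\le t}v_j,
\qquad
(\Past s)_t=\frac1t\sum_{j<t}s_j,\quad(\Past s)_0=0 .
\]
Thus $s=K_\gamma\Ces v$, where $K_\gamma=(I-\diag(\gamma_t)\Past)^{-1}$. No routing is more diffuse than this.

\section{Theory}

We first bound the influence of a past token, then construct retrieving networks, and finally use the bounds to show that the constructions have the right depth. Complete proofs are in the appendices.

\subsection{Polynomial decay}

For $c\ge1$ and $0\le\gamma<1$, let $\beta=\beta(\gamma,c)$ be the unique root in $(0,1]$ of
\begin{equation}\label{eq:beta}
\gamma c^\beta=1-\beta .
\end{equation}
Define the kernel $E_\beta(t,\tau)=(\tau+1)^{\beta-1}(t+1)^{-\beta}\,\one[\tau<t]$. It is at most $(1+\ell)^{-\beta}$, where $\ell=t-\tau$.

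\begin{theorem}[Sharp tail of the feedback solve]\label{thm:tail}
Let $c\ge1$ and $0<\gamma<1$. Suppose that $0\le\ab_{t,j}\le c/t$, $\sum_{j<t}\ab_{t,j}\le1$, and $|\gamma_t|\le\gamma$ for $t\ge1$. Then
\[
|K_{t,\tau}|\le\frac{4\gamma c}{\beta}\,E_\beta(t,\tau)\qquad(\tau<t).
\]
For every such $(\gamma,c)$, some admissible routing has $K_{t,0}\ge\gamma t^{-\beta}$ for all $t\ge1$.
\end{theorem}

\begin{proof}[Proof sketch]
Against a decreasing profile, the worst row puts its mass on the first $t/c$ positions. Equation~\eqref{eq:beta} says that this operation reproduces $t^{-\beta}$. See Appendix~\ref{app:tail}.
\end{proof}

Theorem~8 of \citet{horbatko2026} assumes $\gamma c<1$ and gives the exponent $1-\gamma c$. Theorem~\ref{thm:tail} drops that assumption, and its exponent is strictly larger whenever $c>1$.

\subsection{Deep end-to-end bounds}

For a block with weights at most $W$, call $\Lambda$ a \emph{scale} for the input $z$ if
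\[
\Lambda\ge2W^2\bigl(1+\max\{1,\sup\nolimits_t\|z_t\|\}\bigr).
\]
With LayerNorm, replace the maximum by $\max\{\sqrt D,\varepsilon_{\ln}^{-1/2}\}$. Every scale is at least $36$.

\begin{theorem}[The tail exponent at any depth]\label{thm:deep}
Consider a network of depth $N$, with or without LayerNorm, at a given input. Suppose that every block input has scale $\Lambda$, all gains satisfy $|\gamma_t|\le\gamma<1$, and all blocks have $\af_{t,j}\le c/(t+1)$ and $\ab_{t,j}\le c/t$. Put $\beta=\beta(\gamma,c)$ and $M=25c^2\Lambda^5/(\beta(1-\gamma))$. Then, for $\tau<t$ and $0<\theta\le1$,
\[
\|J_{t,\tau}\|
\le M^NE_\beta(t,\tau)\max_{0\le k<N}\frac1{k!}\Bigl(\log\frac{t+1}{\tau+1}\Bigr)^k
\le (M/\theta)^N(1+\ell)^{\theta-\beta}.
\]
Every fixed network satisfies these hypotheses on all of $\mathcal X_R$, with constants independent of the sequence length.
\end{theorem}

\begin{proof}[Proof sketch]
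The Jacobian of each block is dominated by a multiple of $I+E_\beta$, and each further power of $E_\beta$ costs only a logarithm. See Appendix~\ref{app:deep}.
\end{proof}

For a one-block exponent $\beta$, the earlier deep envelope was of order $\ell^{N(1-\beta)-1}\log^N\ell$, which decays only if $N(1-\beta)<1$. Theorem~\ref{thm:deep} gives $\ell^{-\beta}\log^{N-1}\ell$. Its constants can grow very fast with $N$, so we also need the following estimate.

\begin{theorem}[Total influence under arbitrary routing]\label{thm:lip}
A network of depth $N$, key width $d_k$, and weights at most $W$ satisfies
\[
\sum_{\tau\le t}\|J_{t,\tau}(x)\|\le\max\{2W^2(R+1),\h_t\}^{\,2(6d_k+10)^N}
\qquad(x\in\mathcal X_R).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Divide key space into small cells. Attention is nearly uniform inside each cell, so a backward path visits a cell only $O(\log t)$ times on average. This bounds the row sums of $|K|$ however close the gains are to $1$. See Appendix~\ref{app:deep}.
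\end{proof}

\subsection{Flexible selective retrieval}

\begin{theorem}[Retrieval with two uniform blocks]\label{thm:two}
Let $D\ge5$ and $\nu\in\R$. There are constants $c_\pm$, depending only on $\nu$ and $\tau_{\max}$, such that for every finite $H$ and every $\tau_*\le\tau_{\max}$ some uniform network of depth $2$ retrieves $\tau_*$ with exponent $\nu$ up to lag $H$. With LayerNorm, the same holds at depth $3$.

If $\nu>0$, then for any fixed $c_\pm$ and all large $H$ no single uniform block does so.
\end{theorem}

\begin{proof}[Proof sketch]
The first block writes the harmonic numbers as a positional code. In the second block the source perturbs the gain at one position. Later gains are small and proportional to $t^{\nu+1}$, so the perturbation arrives at $t$ with weight proportional to $t^\nu$. See Appendix~\ref{app:two}.
\end{proof}

The weights in Theorem~\ref{thm:two} depend on $H$, as they do in the earlier theorem. To describe what is possible under a weight bound, put, for $H\ge3$,
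\[
n_0(H,W)=(\log^*H-\log^*W)_+,
\qquad
n_+(H,W)=\Bigl(\log_2\frac{\log H}{\log W}\Bigr)_+ .
\]

\begin{theorem}[Retrieval with bounded weights]\label{thm:upper}
Let $D\ge4$ and $\nu>-1$. There are constants $W_0,C,c_\pm$, depending only on $(\nu,\tau_{\max},R,\varepsilon)$, with the following property. For all $W\ge W_0$, all finite $H\ge3$, and all $\tau_*\le\tau_{\max}$, some uniform network with weights at most $W$ retrieves $\tau_*$ with exponent $\nu$ up to lag $H$, and its depth is
\begin{enumerate}[label=(\roman*),nosep]
\item $2$ if $\nu<0$, in which case one network works for $H=\infty$;
\item at most $n_0(H,W)+C$ if $\nu=0$;
\item at most $n_+(H,W)+C$ if $\nu>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A negative gain produces a summable positional code, which selects the source on the whole half-line. Transport with constant gain $1+\nu$ gives (i). For (ii), a block turns a counter that saturates at $A$ into one that saturates at $e^A$, and the final counter drives the gains toward $1$. For (iii), we subtract two solves with nearby gains and amplify the difference by a constant obtained through repeated squaring. See Appendix~\ref{app:upper}.
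\end{proof}

\subsection{Impossibility at smaller depth}

The lower bounds hold for any width and any routing. They need large influence only at one input and one pair of positions.

\begin{theorem}[Depth lower bounds]\label{thm:lower}
Let $H\ge3$ and $c_->0$. Suppose that a network of depth $N$ with weights at most $W$ satisfies $\|J_{\tau+H,\tau}(x)\|\ge c_-(1+H)^\nu$ for some $x\in\mathcal X_R$ and some $\tau\le\tau_{\max}$. Then, with $C$ depending only on $(\nu,\tau_{\max},R,c_-)$,
\begin{enumerate}[label=(\roman*),nosep]
\item $N\ge n_0(H,W)-C$ if $\nu=0$;
\item $N\ge n_+(H,W)/\bigl(2\log_2(6d_k+10)\bigr)-C$ if $\nu>0$.
\end{enumerate}
If all gains are zero and $\nu>-1$, then $N\ge\log_4\log\log H-C'$, where $C'$ may also depend on $W$.
\end{theorem}

\begin{proof}[Proof sketch]
One block at most exponentiates the scale, so Theorem~\ref{thm:deep} bounds $H$ by a tower of height $N+O(1)$ over $W$. Item (ii) follows from Theorem~\ref{thm:lip}. See Appendix~\ref{app:lower}.
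\end{proof}

Theorems~\ref{thm:deep}, \ref{thm:upper}, and~\ref{thm:lower} together give the following.

\begin{corollary}[Depth--weight trade-off]\label{cor:law}
Fix $D\ge4$, $d_k$, $\nu>-1$, and the constants of Theorem~\ref{thm:upper}. For $W\ge W_0$, the least depth at which weights at most $W$ can retrieve a given $\tau_*\le\tau_{\max}$ with exponent $\nu$ up to lag $H$ is
\[
\begin{cases}
\text{at most }2, & \nu<0,\\
n_0(H,W)+O(1), & \nu=0,\\
\Theta\bigl(1+n_+(H,W)\bigr), & \nu>0.
\end{cases}
\]
This holds both among all networks and among uniform networks. A single network retrieves at all lags if and only if $\nu<0$.
\end{corollary}

\section{Discussion}

Sharp attention is not needed for flexible retrieval in Sessa. At fixed key width it saves at most a constant factor in depth, and for frozen profiles at most a constant number of blocks. What a non-decaying profile does need is depth or weights that grow with the horizon.

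The results also compare networks with and without feedback under one weight bound. For $-1<\nu\le0$, feedback achieves retrieval with at most $\log^*H+O(1)$ blocks. The same architecture with its gains set to zero needs $\Omega(\log\log\log H)$ blocks. Adding bounded positional embeddings does not help it, since that only changes $R$.

Some questions remain open. We prove that two blocks are optimal only among uniform networks and only for $\nu>0$. For increasing profiles the constants in our upper and lower bounds differ by a factor of order $\log d_k$. With LayerNorm and bounded weights we have a lower bound but no matching construction (Remark~\ref{rem:ln}). Finally, like the earlier theorem, all statements concern Jacobians of networks built for a given source position, and say nothing about what training finds.

\begin{thebibliography}{99}
\bibitem[Castin et~al.(2024)]{castin2024} V.~Castin, P.~Ablin, and G.~Peyr\'e. How smooth is attention? \emph{ICML}, 2024. arXiv:2312.14820.
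\bibitem[Chowdhury(2026)]{chowdhury2026} B.~D. Chowdhury. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123, 2026.
\bibitem[Devroye et~al.(2012)]{devroye2012} L.~Devroye, O.~Fawzi, and N.~Fraiman. Depth properties of scaled attachment random recursive trees. \emph{Random Structures \& Algorithms}, 41(1):66--98, 2012.
\bibitem[Fagnou et~al.(2024)]{fagnou2024} E.~Fagnou, P.~Caillon, B.~Delattre, and A.~Allauzen. Chain and causal attention for efficient entity tracking. arXiv:2410.05565, 2024.
\bibitem[Gu and Dao(2023)]{gu2023} A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem[Hahn(2020)]{hahn2020} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{Transactions of the ACL}, 8:156--171, 2020.
\bibitem[Herasimchyk et~al.(2026)]{herasimchyk2026} H.~Herasimchyk, R.~Labryga, T.~Prusina, and S.~Laue. A structural theory of position bias in Transformers. arXiv:2602.16837, 2026.
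\bibitem[Horbatko(2026)]{horbatko2026} L.~Horbatko. Sessa: Selective state space attention. arXiv:2604.18580, 2026.
\bibitem[Karp et~al.(1988)]{karp1988} R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 36(2):225--253, 1988.
\bibitem[Liu et~al.(2023)]{liu2023} B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy, and C.~Zhang. Exposing attention glitches with flip-flop language modeling. arXiv:2306.00946, 2023.
\bibitem[Roura(2001)]{roura2001} S.~Roura. Improved master theorems for divide-and-conquer recurrences. \emph{Journal of the ACM}, 48(2):170--205, 2001.
\bibitem[Vaswani et~al.(2017)]{vaswani2017} A.~Vaswani et~al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Wang et~al.(2021)]{wang2021} G.~Wang, R.~Ying, J.~Huang, and J.~Leskovec. Multi-hop attention graph neural network. \emph{IJCAI}, 2021. arXiv:2009.14332.
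\end{thebibliography}

\appendix
\section*{Appendix}

\section{Polynomial decay and tightness}\label{app:tail}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Here $0<\beta<1$. For $t\ge1$ write $r=t/c$.

\paragraph{Upper bound.}
Fix $\tau$, and set $\rho=\tau+\frac12$ and $A=\gamma c\,\rho^{\beta-1}/(1-2^{-\beta})$. We show by induction on $t>\tau$ that $|K_{t,\tau}|\le At^{-\beta}$. The numbers $\theta_j=r\ab_{t,j}$ lie in $[0,1]$ and have sum at most $r$. From $K=I+BK$ and the induction hypothesis,
\[
|K_{t,\tau}|\le\frac\gamma r\Bigl(1+A\sum_{\tau<j<t}\theta_jj^{-\beta}\Bigr).
\]
By convexity, $j^{-\beta}\le\int_{j-1/2}^{j+1/2}y^{-\beta}\,dy$. The sum is therefore at most the integral of $y^{-\beta}$ over $[\rho,\infty)$ against a function with values in $[0,1]$ and mass at most $r$. Since $y^{-\beta}$ decreases, this is at most $\int_0^r(\rho+y)^{-\beta}dy$. We have $r\ge\rho/c$, and $\rho+y\ge2y$ for $y\le\rho/c$. Hence
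\[
\int_0^r(\rho+y)^{-\beta}dy
\le\frac{r^{1-\beta}-(1-2^{-\beta})(\rho/c)^{1-\beta}}{1-\beta}
=\frac{r^{1-\beta}}{1-\beta}-\frac1A,
\]
where we used $(1-\beta)c^{1-\beta}=\gamma c$. Thus $|K_{t,\tau}|\le\gamma Ar^{-\beta}/(1-\beta)=At^{-\beta}$. The stated form follows from $1-2^{-\beta}\ge\beta/2$, $\rho\ge(\tau+1)/2$, and $t\ge(t+1)/2$.

\paragraph{Tightness.}
Take $\gamma_t=\gamma$, and let $\ab_{t,j}$ be $1/r$ times the length of $[j,j+1)\cap[0,r)$. These rows are admissible, and $K_{t,0}=\frac\gamma r\int_0^rK_{\lfloor y\rfloor,0}\,dy$. Let $r'=\min\{r,1\}$, so $r'\ge1/c$. Then
\[
\int_0^{r'}K_{\lfloor y\rfloor,0}\,dy=r'\ge c^{-\beta}(r')^{1-\beta}=\int_0^{r'}\gamma y^{-\beta}dy .
\]
For $1\le y<r$, induction on $t$ gives $K_{\lfloor y\rfloor,0}\ge\gamma y^{-\beta}$. Therefore $K_{t,0}\ge\frac\gamma r\,c^{-\beta}r^{1-\beta}=\gamma t^{-\beta}$.
\end{proof}

\section{Deep Jacobian estimates}\label{app:deep}

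Absolute values of kernels and inequalities between kernels are taken entrywise.

\subsection{One block}

\begin{lemma}[One-block estimates]\label{lem:block}
Let $\Lambda$ be a scale for the input of a block, and let $\kappa\ge1$ bound the row sums of $|K|$.
\begin{enumerate}[label=(\roman*),nosep]
\item All queries and keys have norm at most $\Lambda$. The bounds on gains and attention in Theorem~\ref{thm:deep} hold with $\gamma=\tanh\Lambda$ and $c=e^{2\Lambda^2}$.
\item If $|\gamma_t|\le\gamma<1$, one may take $\kappa=1/(1-\gamma)$. One may always take $\kappa=e^{2\Lambda}$.
\item $\kappa\Lambda^4$ is a scale for the output.
\item $\|\partial z^+_t/\partial z_\tau\|\le\kappa\Lambda^5(|K|Q)_{t,\tau}$, where $Q=I+\af+\ab$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\sigma(y)|\le|y|$ and $|\sigma'|\le2$. LayerNorm has values of norm at most $\sqrt D$ and derivative of norm at most $\varepsilon_{\ln}^{-1/2}$. So the gate, the value, the queries, the keys, and the argument of $\tanh$ are bounded by $\Lambda$, as are their derivatives in $z_t$. Logits then lie in $[-\Lambda^2,\Lambda^2]$, which gives (i). The Neumann series and $1-\tanh\Lambda\ge e^{-2\Lambda}$ give (ii).

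Since $\|s_t\|\le\kappa\Lambda$, without normalization we have
\[
1+\|z_t^+\|\le1+\|z_t\|+W+W\kappa\Lambda^2\le2\kappa\Lambda^3 .
\]
Together with $4W^2\le\Lambda$, this gives (iii). With LayerNorm, (iii) is immediate.

For (iv), let a dot denote a directional derivative and put $\delta_j=\|\dot z_j\|$. The derivative of logit $(t,j)$ is at most $\Lambda^2(\delta_t+\delta_j)$ in absolute value. The softmax derivative formula then gives, for either attention matrix $\alpha$,
\[
\sum_j|\dot\alpha_{t,j}|\le2\Lambda^2((I+\alpha)\delta)_t .
\]
With $f=\af v$, it follows that
\[
\|\dot f_t\|\le3\Lambda^3((I+\af)\delta)_t,
\qquad
\|(\dot Bs)_t\|\le3\kappa\Lambda^3((I+\ab)\delta)_t .
\]
Since $\dot s=K(\dot f+\dot Bs)$, we get $\|\dot s_t\|\le6\kappa\Lambda^3(|K|Q\delta)_t$. Finally,
\[
\|\dot z^+_t\|\le\delta_t+W\kappa\Lambda^2\delta_t+W\Lambda\|\dot s_t\|\le8W\kappa\Lambda^4(|K|Q\delta)_t,
\]
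and $8W\le\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

The attention bounds give $Q\le2I+3cE_1$. Theorem~\ref{thm:tail} gives $|K|\le I+(4\gamma c/\beta)E_\beta$, which also holds when $\gamma=0$. We have $E_1\le E_\beta$. If $\gamma>0$, then for $\tau<t$,
\[
\gamma(E_\beta E_1)(t,\tau)=\gamma(t+1)^{-\beta}\sum_{\tau<k<t}(k+1)^{\beta-2}
\le\frac{\gamma}{1-\beta}E_\beta(t,\tau)\le E_\beta(t,\tau).
\]
Hence $|K|Q\le2I+(23c^2/\beta)E_\beta$. By Lemma~\ref{lem:block}, the Jacobian norms of every block are dominated by $aI+bE_\beta$, with $a,b\ge0$ and $a+b\le M$. By the chain rule, those of the network are dominated by $(aI+bE_\beta)^N$.

Put $y=\log\frac{t+1}{\tau+1}$. For $k\ge0$,
\[
E_\beta^{k+1}(t,\tau)=E_\beta(t,\tau)\sum_{\tau<i_1<\dots<i_k<t}\ \prod_{r=1}^k\frac1{i_r+1}\le E_\beta(t,\tau)\frac{y^k}{k!}.
\]
The binomial expansion gives the first inequality of the theorem. The second follows from $y^k/k!\le\theta^{-k}e^{\theta y}$ and $y\le\log(1+\ell)$. The last assertion follows from Lemma~\ref{lem:block}(i)--(iii) by induction over the blocks. \qed

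\subsection{Hop counts and the proof of Theorem~\ref{thm:lip}}

\begin{lemma}[Hop count]\label{lem:hop}
Suppose that the feedback queries and keys have norm at most $\Lambda$, where $\Lambda\ge1$. For any gains in $[-1,1]$,
\[
\sum_{j\le t}|K_{t,j}|\le1+2(5\Lambda^2)^{d_k}\,\h_t .
\]
\end{lemma}

\begin{proof}
Partition $[-\Lambda,\Lambda]^{d_k}$ into at most $(5\Lambda^2)^{d_k}$ cubes of side at most $1/(2\Lambda)$. Let $n_i(t)$ count the positions $j<t$ whose key lies in cube $i$, and put $\Psi(t)=\sum_i\h_{n_i(t)}$.

Fix $t\ge1$ and a cube with $n=n_i(t)\ge1$. Let $p_i$ be the total weight that row $t$ gives to its $n$ positions. Their logits differ by at most $1/2$, so each has weight at least $p_i/(2n)$. If such a position $j$ is preceded by $r$ others in the cube, then $\Psi(t)-\Psi(j)\ge\h_n-\h_r$. Since $\sum_{r=0}^{n-1}(\h_n-\h_r)=n$, summing over the cubes gives
\[
\sum_{j<t}\ab_{t,j}\bigl(\Psi(t)-\Psi(j)\bigr)\ge\sum_i\frac{p_i}2=\frac12 .
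\]
The row sums $\kappa_t=\sum_j|K_{t,j}|$ satisfy $\kappa_0=1$ and $\kappa_t\le1+\sum_{j<t}\ab_{t,j}\kappa_j$. By induction, $\kappa_t\le1+2\Psi(t)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Restrict to positions at most $t$, and put $m=6d_k+10$. Suppose that a block input has a scale $\Lambda\ge\h_t$. Lemma~\ref{lem:hop} allows $\kappa=\Lambda^{3d_k+2}$. By Lemma~\ref{lem:block}, the output has scale $\Lambda^m$, and the Jacobian norms of the block have row sums at most $3\kappa^2\Lambda^5\le\Lambda^m$. Start from $\Lambda_1=\max\{2W^2(R+1),\h_t\}$. The product of the $N$ row-sum bounds is $\Lambda_1^{m+\dots+m^N}\le\Lambda_1^{2m^N}$.
\end{proof}

\section{Uniform building blocks}\label{app:uniform}

We name some orthonormal coordinates of the residual stream and describe a block by its updates to them. A uniform block has $D$ \emph{units}, each equal to $\sigma$ of an affine function of the current token. Its values are linear combinations of units, and its gain is $\tanh$ of an affine combination of units. It can add a constant vector and up to $D$ terms $g_t(K_\gamma\Ces v)_t$, each in a chosen direction, with $g_t$ affine in the current token.

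A constant value costs one unit. Reading a coordinate exactly costs two, because $\sigma(y)-\sigma(-y)=y$. With zero gain, a value that is constant in time passes through the mixer unchanged. So one block can apply any tokenwise affine map, or multiply a coordinate by another coordinate that is constant in time.

The partial sums of column $k$ of $K_\gamma$ are multiplied by $1+\gamma_t/t$ at each $t>k$. Hence, for $k<t$,
\begin{equation}\label{eq:K}
K_\gamma(t,k)=\frac{\gamma_t}t\prod_{k<i<t}\Bigl(1+\frac{\gamma_i}i\Bigr)
=\frac{\gamma_t}{k+1}\prod_{k<i<t}\Bigl(1-\frac{1-\gamma_i}{i+1}\Bigr).
\end{equation}
For gains in $[0,1]$ this lies in $[0,1/(k+1)]$. It equals $1/(k+1)$ when all gains are $1$.

\begin{lemma}[Gains near one]\label{lem:near}
Let $\gamma_t=\tanh u_t$ with $u_t\ge\h_t$ for all $t<T$. Then, for $\tau\le t<T$,
\[
\frac1{4(\tau+1)^2}\le(K_\gamma\Ces)_{t,\tau}\le3 .
\]
\end{lemma}

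\begin{proof}
We have $1-\gamma_t\le2e^{-2\h_t}\le2(t+1)^{-2}$. So $\gamma_t\ge\frac12$ for $t\ge1$, and the last product in \eqref{eq:K} is at least $1-2\sum_{n\ge2}n^{-3}\ge\frac12$. Thus $\frac1{4(k+1)}\le K_\gamma(t,k)\le\frac1{k+1}$ for $k<t$. Now use $(K_\gamma\Ces)_{t,\tau}=\sum_{k=\tau}^tK_\gamma(t,k)/(k+1)$, keeping only the term $k=\tau$ for the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Put $T=\tau_*+H+1$, $\lambda=\nu+1$, and $\phi_t=e^{\lambda\h_t}/t$. For $t=\tau_*+\ell$ with $\ell\ge1$, we have $\phi_t\asymp(1+\ell)^\nu$, with constants depending only on $\nu$ and $\tau_{\max}$.

We use three coordinates $\xi,p,o$. The source probe is the direction of $\xi$, the target probe is that of $o$, and $\xi^0$ denotes the $\xi$-coordinate of the input. Consider uniform two-block networks that read only $\xi$ and $p$, and in which only the second block writes to $o$. Let $\mathcal S$ be the closure of their score arrays $(\Sc_{t,\tau}(x))_{\tau<t<T}$ under uniform convergence on $\mathcal X_R$. Rescaling the last output matrix shows that $\mathcal S$ is closed under scalar multiples. It suffices to prove that
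\begin{equation}\label{eq:target}
\bigl(\phi_t\one[\tau=\tau_*]\bigr)_{\tau<t<T}\in\mathcal S,
\end{equation}
since any sufficiently close approximation of this finite array satisfies Definition~\ref{def:ret}. Each limit below is uniform on $\mathcal X_R$ and is taken with the parameters of the later limits held fixed.

\paragraph{Step 1: positional code.}
The first block has a constant gain $\gamma^\circ$ and performs $p\gets p+L_0(K_{\gamma^\circ}\one-\one)$. If $\tau_*\ge1$, it leaves $\xi$ unchanged. If $\tau_*=0$, it also performs $\xi\gets\xi-2K_{\gamma^\circ}\Ces\xi$. This takes at most three units.

The second block reads $(p/L_0,\xi)$, which is an affine function of the input. Let $L_0\to\infty$ and $\gamma^\circ\to1$. The coefficients of this function converge, and $p_t/L_0\to\h_t$ by \eqref{eq:K}. The second block is smooth, so in proving membership in $\mathcal S$ we may assume that it reads $\h_t$ and the limiting $\xi_t$ exactly. If $\tau_*=0$, the limit satisfies
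\[
\xi_1=\xi_1^0-2\Bigl(\frac{\xi_0^0+\xi_1^0}2+\xi_0^0\Bigr)=-3\xi_0^0 .
\]

\paragraph{Step 2: injection through the gain.}
Let $\varphi$ be the standard normal density, and define
\[
\psi_L(h)=-\sigma(-L+\lambda h/L)/\varphi(L).
\]
Since $-\sigma(-y)=y\Phi(-y)\sim\varphi(y)$ as $y\to\infty$, we have $\psi_L(h)\to e^{\lambda h}$ as $L\to\infty$.

Put $j=\max\{\tau_*,1\}$ and choose $\h_{j-1}<h^-<\h_j<h^+<\h_{j+1}$. Let
\[
V_L(h,\xi)=\sigma\bigl(L(h^+-h)+\xi\bigr)-\sigma\bigl(L(h^--h)+\xi\bigr),
\]
omitting the second term when $\tau_*=0$. The function $\sigma'$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. In both cases, therefore, $\partial_\xi V_L(\h_k,\xi_k)\to\one[k=j]$ for $k\ge1$.

Give the second block the gain $\tanh\bigl(\delta\psi_L(\h_t)+\eta V_L(\h_t,\xi_t)\bigr)$ and a scalar value $v_t$ that depends only on $\h_t$. Let it add $(\eta^{-1}+b\xi_t)s_t$ to $o$. A perturbation of $\xi^0$ changes $s$ only through the gains, so $\dot s=K_\gamma\diag(\dot\gamma_t)\Past s$. The gain at position $0$ does not contribute, because $(\Past s)_0=0$. Letting $\eta\to0$ and then $L\to\infty$, we find that $\mathcal S$ contains
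\begin{equation}\label{eq:array}
K_\gamma(t,j)(1-\gamma_j^2)(\Past s)_j\frac{\partial\xi_j}{\partial\xi^0_\tau}
+b\,s_t\frac{\partial\xi_t}{\partial\xi^0_\tau},
\qquad\text{where }\gamma_t=\tanh(\delta e^{\lambda\h_t}),\quad s=K_\gamma\Ces v .
\end{equation}
By \eqref{eq:K}, $K_\gamma(t,j)/\delta\to\phi_t$ as $\delta\to0$, for every $t>j$.

\paragraph{Step 3: sources $\tau_*\ge1$.}
Take $v=\one$ and $b=0$. The block uses four units. We have $\partial\xi_j/\partial\xi^0_\tau=\one[\tau=\tau_*]$, and $(\Past s)_j\to1$ as $\delta\to0$. Dividing \eqref{eq:array} by $\delta$ and passing to the limit gives \eqref{eq:target}.

\paragraph{Step 4: the source $\tau_*=0$.}
For $i=1,2,3$, the functions $\sigma(L(\h_i-\h_t))/L$ tend to the ramps $(\h_i-\h_t)_+$. These ramps span the sequences supported on $\{0,1,2\}$. With three units, and so five in all, we can therefore arrange that the limiting value in \eqref{eq:array} is
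\[
v=(-1,\ 3+2\gamma_1,\ -2-2\gamma_1,\ 0,\ 0,\dots).
\]
Then $\Ces v=(-1,1+\gamma_1,0,\dots)$ and $s=(-1,1,0,\dots)$. For $\tau<t$, the array \eqref{eq:array} becomes
\[
3\cdot\one[\tau=0]\Bigl((1-\gamma_1^2)K_\gamma(t,1)-b\,\one[t=1]\Bigr).
\]
Choose $b=1-\gamma_1^2-\delta\phi_1$, divide by $3\delta$, and let $\delta\to0$. This gives \eqref{eq:target}.

\paragraph{Step 5: LayerNorm.}
Since $D\ge5$, we may take the three directions above and a fourth direction $e_{\mathrm{sc}}$ to be orthonormal in $\one^\perp$. Prepend a block that adds the constant $L_1e_{\mathrm{sc}}$. For $e\perp\one,e_{\mathrm{sc}}$,
\[
\frac{L_1}{\sqrt D}\bigl\langle\LN(z+L_1e_{\mathrm{sc}}),e\bigr\rangle
=\frac{\langle z,e\rangle}{\bigl(\|e_{\mathrm{sc}}+\Pi z/L_1\|^2+D\varepsilon_{\ln}/L_1^2\bigr)^{1/2}} .
\]
As $L_1\to\infty$, this tends to $\langle z,e\rangle$ in $C^1$ on bounded sets. Use it in place of each coordinate read in the two blocks. The scores then converge uniformly to those of the unnormalized network, so \eqref{eq:target} can be approximated at depth $3$.

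\paragraph{Step 6: one uniform block is not enough.}
Evaluate a uniform block at $x=0$, where its gate and its gain $\gamma$ are constant in time. There is a vector $\zeta$ such that $\tilde\Sc_{t,\tau}=\langle\zeta,(\partial s_t/\partial x_\tau)e\rangle$ equals $\Sc_{t,\tau}$ whenever $\tau<t$. Differentiating the recurrence gives
\[
\tilde\Sc_{t,\tau}=\frac a{t+1}+\frac\gamma t\sum_{i<t}\tilde\Sc_{i,\tau}\qquad(\tau<t),
\]
with $a$ independent of $t$ and $\tau$. Put $d_t=\tilde\Sc_{t,\tau_*}-\tilde\Sc_{t,\tau_*+1}$. For $t\ge\tau_*+2$ we get $td_t=\gamma\sum_{i<t}d_i$, and so $d_{t+1}=\frac{t+\gamma}{t+1}d_t$. Thus $|d_t|$ does not increase. Retrieval up to lag $H\ge2$ would imply
\[
(1-\varepsilon)c_-(1+H)^\nu\le d_{\tau_*+H}\le|d_{\tau_*+2}|\le(1+\varepsilon)c_+3^\nu .
\]
For $\nu>0$ this fails when $H$ is large. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use four coordinates $\xi,o,u,Z$. The probes and $\xi^0$ are as in Appendix~\ref{app:two}, and $T=\tau_*+H+1$. Constants may depend on $(\nu,\tau_{\max},R,\varepsilon)$, but not on $H$ or $W$. No block below uses more than four units. Apart from the explicitly stated output biases, all parameters are bounded by such constants. The weights are therefore at most $W$ once $W_0$ is large enough.

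\subsection{A selector independent of the horizon}

\begin{lemma}[Summable selector]\label{lem:sel}
For every $\eta>0$ there are a uniform block that updates only $\xi$, and a linear combination $V(\xi)$ of two units, with the following property. The updated $\xi_\tau$ depends only on $\xi^0_\tau$ and $\tau$, and $w_\tau=\partial V(\xi_\tau)/\partial\xi_\tau^0$ satisfies
\[
|w_{\tau_*}-1|+\sum_{\tau\ge0,\ \tau\ne\tau_*}|w_\tau|\le\eta\qquad\text{on }\mathcal X_R .
\]
\end{lemma}

\begin{proof}
Use the value $1$ and the gain $-\frac12$, and put $\omega_t=1-\frac32s_t$. Then $\omega_0=-\frac12$, and $\omega_t=-\frac12(\Past\omega)_t$ for $t\ge1$. By \eqref{eq:K},
\[
0<\omega_t=\frac1{4t}\prod_{i=1}^{t-1}\Bigl(1-\frac1{2i}\Bigr)\le\frac14t^{-3/2}\qquad(t\ge1).
\]
So the $\omega_t$ are distinct, nonzero, and absolutely summable. In particular, $d=\frac12\inf_{t\ne\tau_*}|\omega_t-\omega_{\tau_*}|$ is positive.

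The block performs $\xi_t\gets\xi_t-\frac32s_t(\xi_t+L)+L=\omega_t(\xi^0_t+L)$. Let
\[
V(\xi)=\frac{\sigma\bigl(\xi-L(\omega_{\tau_*}-d)\bigr)-\sigma\bigl(\xi-L(\omega_{\tau_*}+d)\bigr)}{\omega_{\tau_*}} .
\]
At every position, both arguments of $\sigma$ have absolute value at least $Ld-R$. For large $L$ they are respectively positive and negative at $\tau_*$, and have equal signs elsewhere. Hence
\[
w_\tau=\frac{\omega_\tau}{\omega_{\tau_*}}\bigl(\one[\tau=\tau_*]+o(1)\bigr)\qquad(L\to\infty),
\]
uniformly in $\tau$ and in the input. Summability of $\omega$ completes the proof.
\end{proof}

Each construction starts with this block and leaves $\xi$ unchanged afterwards. Its scores will have the form $\Sc_{t,\tau}=\Theta_{t,\tau}w_\tau$, where
\begin{equation}\label{eq:Theta}
0\le\Theta_{t,\tau}\le A_+(t+1)^\nu\quad(\tau<t),
\qquad
\Theta_{t,\tau_*}\ge A_-(t+1)^\nu\quad(t>\tau_*)
\end{equation}
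on the relevant horizon, with constants $A_\pm>0$ independent of $\eta$. We take $\eta=\min\{\frac12,\varepsilon A_-/(2A_+)\}$. Definition~\ref{def:ret} then follows, because $1+\ell\le t+1\le(1+\tau_{\max})(1+\ell)$. It remains to achieve \eqref{eq:Theta}.

\subsection{Decaying profiles}

Let $-1<\nu<0$. The second block has the constant gain $\gamma=1+\nu$ and adds $K_\gamma\Ces V(\xi)$ to $o$. Thus $\Theta=K_\gamma\Ces$. From \eqref{eq:K} and $\log(1+\gamma/i)=\gamma/i+O(i^{-2})$,
\[
K_\gamma(t,k)\asymp(k+1)^{-\gamma}(t+1)^{\nu}\qquad(k<t).
\]
In $\Theta_{t,\tau}=\frac1{t+1}+\sum_{k=\tau}^{t-1}K_\gamma(t,k)/(k+1)$, the upper bound of \eqref{eq:Theta} follows from $\sum_k(k+1)^{-1-\gamma}<\infty$. The lower bound follows from the term $k=\tau_*$. Both hold for all $t$, which proves (i).

\subsection{Frozen profiles}

\begin{lemma}[Exponentiating a counter]\label{lem:count}
Consider the uniform block with value $1$, gain $\tanh u_t$, and update $u\gets u+2s$. Let $A\ge1$. If $u_t\ge\min\{\h_t,A\}$ for all $t$ before the block, then $u_t\ge\min\{\h_t,e^A\}$ for all $t$ after it.
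\end{lemma}

\begin{proof}
Put $m=\Past s$, $\epsilon_t=1-\tanh u_t\in(0,1]$, and $\mu_t=\frac12\min\{\h_t,e^A\}$. Since $s_t=1+(1-\epsilon_t)m_t$,
\[
m_0=0,\qquad m_{t+1}=\Bigl(1-\frac{\epsilon_t}{t+1}\Bigr)m_t+\frac1{t+1}.
\]
We have $\epsilon_t\le2e^{-2u_t}$. If $\h_t\le A$, then $\epsilon_t\mu_t\le\h_te^{-2\h_t}$, and otherwise $\epsilon_t\mu_t\le e^{-A}$. In both cases $\epsilon_t\mu_t\le\frac12$. So $m_t\ge\mu_t$ implies
\[
m_{t+1}\ge\mu_t+\frac1{2(t+1)}\ge\mu_{t+1}.
\]
As $m_0=\mu_0$, we have $m_t\ge\mu_t$ for all $t$. Hence $s_t\ge1+\mu_t-\epsilon_t\mu_t\ge\mu_t$, and the updated $u_t$ is at least $2\mu_t$.
\end{proof}

Let $\nu=0$. The selector block also adds the bias $W/2$ to $u$, so that $u_t\ge W/4\ge1$. Apply the block of Lemma~\ref{lem:count} $n$ times, where $n\ge0$ is least such that the $n$-fold exponential of $W/4$ is at least $\h_T$. Since $\log^*e^A=\log^*A+1$ for $A\ge1$,
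\[
n\le\bigl(\log^*\h_T-\log^*(W/4)+1\bigr)_+\le n_0(H,W)+C .
\]
Now $u_t\ge\h_t$ for $t<T$, and $u$ does not depend on $\xi^0$. A last block with gain $\tanh u_t$ adds $K_\gamma\Ces V(\xi)$ to $o$. Lemma~\ref{lem:near} gives \eqref{eq:Theta}. The depth is $n+2$, which proves (ii).

\subsection{Increasing profiles}

Let $\nu>0$.

\paragraph{Step 1: two large constants.}
Put $A_0=\frac12\log(W/2)$, which is at least $\frac14\log W$. After the selector, an affine block overwrites $(u,Z)$ by the bias $(A_0,e^{2A_0})=(A_0,W/2)$. A block with zero gain, values $1$ and $Z-1$, and gates $u$ and $Z$ then maps $(u,Z)$ to $(2u,Z^2)$. Apply it $n$ times, where $n\ge0$ is least such that
\[
A:=2^nA_0\ge(1+\nu)(1+\h_T).
\]
Then $n\le n_+(H,W)+C$, and $(u_t,Z_t)=(A,e^{2A})$ at every position.

\paragraph{Step 2: a logarithmic slope.}
The next block has value $1$ and gain $\tanh u_t=\tanh A=:1-\epsilon$. By \eqref{eq:K}, for $k<t<T$,
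\[
\frac{1-\epsilon(1+\h_T)}{k+1}\le K_\gamma(t,k)\le\frac1{k+1}.
\]
Since $\epsilon(1+\h_T)^2\le2A^2e^{-2A}\le1$, summing over $k$ gives $\h_t\le s_t\le1+\h_t$. The block performs $u\gets u-\frac\nu2s$. Afterwards, for $t<T$,
\[
u_t\ge\h_T,\qquad e^{2A}e^{-2u_t}=e^{\nu s_t}\asymp(t+1)^\nu .
\]

\paragraph{Step 3: a difference of two solves.}
Put $\gamma_t=\tanh u_t$ and $\gamma'_t=\tanh(u_t+1)$. One block adds $K_{\gamma'}\Ces V(\xi)$ to $o$, the next subtracts $K_\gamma\Ces V(\xi)$, and the last multiplies $o$ by $Z$. By the resolvent identity,
\[
\Theta=e^{2A}(K_{\gamma'}-K_\gamma)\Ces=K_{\gamma'}\diag(r_t)\,\Past K_\gamma\Ces,
\qquad r_t=e^{2A}(\gamma'_t-\gamma_t).
\]
For $y\ge0$ we have $e^{-2y}\le\tanh'y\le4e^{-2y}$. Hence $r_t\asymp(t+1)^\nu$ by Step 2.

\paragraph{Step 4: kernel bounds.}
All factors in the last product are nonnegative. By Lemma~\ref{lem:near}, the entries of $\Past K_\gamma\Ces$ are at most $3$. Since $\nu>0$,
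\[
\Theta_{t,\tau}\le3\Bigl(r_t+\sum_{k<t}\frac{r_k}{k+1}\Bigr)\le C(t+1)^\nu .
\]
For $t>\tau_*$, keep only the diagonal of $K_{\gamma'}$ and use Lemma~\ref{lem:near} again:
\[
\Theta_{t,\tau_*}\ge r_t\,\frac{t-\tau_*}t\cdot\frac1{4(\tau_*+1)^2}\ge\frac{r_t}{4(\tau_*+1)^3}.
\]
This is \eqref{eq:Theta}. The depth is $n+6$, which proves (iii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Frozen profiles.}
We first note that
\begin{equation}\label{eq:betalow}
\beta(\gamma,c)\ge\frac{1-\gamma}{2+\log c}.
\end{equation}
This is clear if $\beta>\frac12$. Otherwise \eqref{eq:beta} gives $1-\gamma\le\log(1/\gamma)=\beta\log c-\log(1-\beta)\le\beta(\log c+2)$.

Put $\Lambda_1=\max\{2W^2(R+1),\log(1/c_-)\}$ and $\Lambda_{n+1}=e^{3\Lambda_n}$. Since $e^{2y}y^4\le e^{3y}$ for $y\ge36$, Lemma~\ref{lem:block} shows that $\Lambda_n$ is a scale for the input of block $n$. So $\Lambda=\Lambda_N$ is a scale for all blocks, and $\Lambda\ge N$.

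Apply Theorem~\ref{thm:deep} with $\gamma=\tanh\Lambda$, $c=e^{2\Lambda^2}$, and $\theta=\beta/2$. By \eqref{eq:betalow}, $\beta\ge e^{-2\Lambda}/(2+2\Lambda^2)\ge e^{-3\Lambda}$. Therefore
\[
\log(M/\theta)\le\log50+4\Lambda^2+5\log\Lambda+8\Lambda\le5\Lambda^2 .
\]
The hypothesis now gives $c_-\le e^{5N\Lambda^2}(1+H)^{-\beta/2}$, and hence
\[
\log H\le2e^{3\Lambda}(5\Lambda^3+\Lambda)\le e^{4\Lambda_N}.
\]
Since $4\Lambda_{n+1}\le e^{4\Lambda_n}$, the lag $H$ is at most the $(N+1)$-fold exponential of $4\Lambda_1$. Thus
\[
\log^*H\le N+1+\log^*(4\Lambda_1)\le N+\log^*W+C,
\]
which proves (i).

\paragraph{Increasing profiles.}
Put $m=6d_k+10$ and $X=\log H/\log W$, so $X\le\log H$. The claim is trivial when $X$ is bounded by a constant. We may therefore assume that $X\ge1$ and $\log(c_-(1+H)^\nu)\ge\frac\nu2\log H$. Theorem~\ref{thm:lip} gives
\[
\log H\le Cm^N(\log W+\log\log H).
\]
Since $\log\log H\le\sqrt{\log H}$, it follows that $2Cm^N\ge\min\{X,\sqrt{\log H}\}\ge\sqrt X$. Taking logarithms proves (ii).

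\paragraph{No feedback.}
If all gains vanish, then $\kappa=1$ and $\beta=1$. By Lemma~\ref{lem:block}, $\Lambda=\Lambda_1^{4^N}$ is a scale for all blocks, and $\Lambda\ge N$. Apply Theorem~\ref{thm:deep} with $\gamma=0$, $c=e^{2\Lambda^2}$, and $\theta=\min\{1,(1+\nu)/2\}$. We obtain
\[
c_-(1+H)^{(1+\nu)/2}\le(M/\theta)^N .
\]
Hence $\log H\le C\Lambda^3$, and so $\log\log H\le C'4^N$. \qed

\begin{remark}[LayerNorm]\label{rem:ln}
With LayerNorm, a single scale depending only on $(W,D,\varepsilon_{\ln})$ serves at every depth. The constants $M$ and $\beta$ of Theorem~\ref{thm:deep} can then be chosen independently of $N$. Taking $\theta=\beta/2$ shows that, at fixed width and with bounded weights, every exponent $\nu\ge0$ requires depth $\Omega(\log H)$.
\end{remark}

\end{document}
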